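# Automatic Gradient Descent: A Proof without Gradient Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Automatic gradient descent (AGD) is the hyperparameter-free optimiser of Bernstein, Mingard, Huang, Azizan and Yue (2023). Their main theorem states that the AGD update minimises an exponential majorisation of a deep network's square loss. A companion theorem bounds the objective at step $T$ by $6/(\alpha^2T)$ under a Polyak-Łojasiewicz inequality with constant $\alpha$. This paper proves both theorems from two short lemmas, one about a function of a single variable and one about the network. The idea is to work with the minimality of the learning rate instead of estimating its formula. One trial learning rate, together with the non-negativity of the loss, then replaces the analysis of back-propagated gradients. The argument also gives geometric convergence, needs no rank assumption for convergence, and avoids a false lemma on which the original constant relied.

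**Contents:** 1 Introduction · 2 Majorise-Minimise in One Variable · 3 Majorise-Minimise for Fully-Connected Networks · 4 Discussion · A Proofs

## 1 Introduction

One way to choose a learning rate is to bound the objective from above and take the step that makes the bound smallest. Bernstein et al. (2023) carried this out for deep fully-connected networks. Their Theorem 2 solves for the best step in closed form, and so defines *automatic gradient descent*. Their Theorem 3 gives its rate of convergence to a global minimum.

Ten supporting statements lead up to these two theorems. Much of the effort goes into controlling the learning rate, which is the logarithm of an expression involving a square root of the gradient size. The estimates used for it hold only when the gradient is bounded, so the gradient must be written out as a product of matrices and bounded first.

Is that work necessary? It turns out not to be. A minimiser does at least as well as any competitor, and we are free to pick a competitor that is easy to evaluate. Large gradients then rule themselves out, since they would drive the loss below zero. The proof has three steps:

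- **Step 1: Minimise in one variable.** A tangent to the exponential identifies the optimal learning rate, and a chord bounds the progress it makes.
- **Step 2: Majorise the network objective.** One pass through the layers bounds the objective before and after an update.
- **Step 3: Combine.** Optimality follows from one chain of inequalities, and convergence from one telescoping sum.

**Summary of contributions.** We give self-contained proofs of Theorems 2 and 3 of Bernstein et al. (2023), with the stated constants and under weaker hypotheses. They appear here as Theorems 1 and 2. Table 1 lists the savings. Section 3.3, which neither proof uses, gives a counterexample to two of the original lemmas and recovers the original rate to a critical point.

| | Bernstein et al. (2023) | This paper |
|---|---|---|
| Supporting statements | ten | two |
| Loss | error decomposition, Bregman divergence | expanding a square |
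| Network | inductions on products of norms | scalar recursion |
| Learning rate | three estimates of its formula | one trial value |
| Bound on back-propagated gradients | required | not required |
| Rank-one gradients for convergence | assumed | not assumed |
| Rate | $6/(\alpha^2T)$ | the same, and geometric |

**Table 1: Comparing the two proofs.**

### 1.1 Related work

**Optimisation theory.** Lange (2016) surveys the majorise-minimise method. Comparing the minimum of an upper model with a trial point is a standard device, used for example by Nesterov & Polyak (2006). It is also well known that a non-negative smooth function bounds its own gradient (Srebro et al., 2010), and Li et al. (2023) extend this to generalised smoothness. Closest to our Step 1 is the work of Vankov et al. (2024). They minimise a different exponential majorisation and show that a clipped step makes comparable progress. The passage from sufficient decrease to a geometric rate is due to Polyak (1963); see also Karimi et al. (2016). Our contribution is to see that these devices give the AGD guarantee, with its constant, from a single evaluation.

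**Deep learning theory.** The algorithm, the majorisation and the three assumptions below belong to Bernstein et al. (2023). They build on deep relative trust (Bernstein et al., 2020) and on a logarithmic learning rate for deep linear networks (Bernstein, 2022, Theorem 6.1). We know of no other proof of their convergence theorem.

Our Step 2 streamlines known arguments. The layerwise recursion appears in Neyshabur et al. (2018, proof of Lemma 2). Cho & Shin (2023) combine it with a direct expansion of the square, in a variant of AGD on spheres. Root-mean-square norms are used by Yang et al. (2023) and Large et al. (2024). Bernstein & Newhouse (2024) separate the direction of a step from its length for quadratic majorisations in general norms.

### 1.2 Preliminaries

Fix a finite training set $\mathsf S$ of pairs $(x,y)\in\mathbb R^{d_0}\times\mathbb R^{d_L}$. As in the original paper, $\|\cdot\|_*$ denotes the operator norm and $\|\cdot\|_F$ the Frobenius norm. Put $s_k:=\sqrt{d_k/d_{k-1}}$.

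**Definition 1 (Fully-connected network).** Weights $w=(W_1,\dots,W_L)$ with $W_k\in\mathbb R^{d_k\times d_{k-1}}$ define
$$h_0:=x,\qquad h_k:=\operatorname{relu}(W_kh_{k-1})\ \text{ for }1\le k<L,\qquad f:=h_L:=W_Lh_{L-1}.$$

We regard inputs, targets and activations as functions on $\mathsf S$, and measure them all in the same way:

**Definition 2 (Root-mean-square norm).** For $a,b:\mathsf S\to\mathbb R^d$, let
$$\langle a,b\rangle:=\frac1{d\,|\mathsf S|}\sum_{\mathsf S}a^\top b,\qquad \|a\|:=\sqrt{\langle a,a\rangle}.$$

For $A\in\mathbb R^{d_k\times d_{k-1}}$, squaring and averaging the usual operator norm bound gives
$$\|Aa\|\le\frac{\|A\|_*}{s_k}\,\|a\|.\tag{1}$$

**Definition 3 (Objective).** The mean square loss is $\mathcal L(w):=\tfrac12\|f-y\|^2$. Its gradient at layer $k$ is written $\nabla_k:=\nabla_{W_k}\mathcal L(w)$.

At a kink of relu, derivatives are understood as those of back-propagation, with any fixed slope in $[0,1]$.

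## 2 Majorise-Minimise in One Variable

The whole analysis of the learning rate concerns one function of a real variable, with no network in sight. The proofs for this section and the next are collected in Appendix A.

**Definition 4 (Scalar model).** For $G\ge0$, let
$$\varphi_G(\eta):=\tfrac12(e^\eta-1)^2-\eta G,\qquad \eta_\star:=\log\frac{1+\sqrt{1+4G}}2.$$

**Lemma 1 (Minimum of the scalar model).**

(a) The function $\varphi_G$ is minimised at $\eta_\star$.

(b) If $\varphi_G(\eta_\star)\ge-2$, then $\varphi_G(\eta_\star)\le-G^2/6$.

In the application, $\varphi_G(\eta_\star)$ is an upper bound on the change in a non-negative objective whose current value is at most $2$. The hypothesis of part (b) will therefore hold automatically.

## 3 Majorise-Minimise for Fully-Connected Networks

We now reduce the network problem to the scalar model. Bernstein et al. (2023) prescribe exact norms for every input, target, weight matrix and update. The following consequence of their prescription is enough:

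**Prescription 1 (Dimensional scaling).** The data and weights satisfy $\|x\|\le1$, $\|y\|\le1$ and $\|W_k\|_*\le s_k$ for all $k$. A pair $(\eta,\Delta w)$ is called *admissible* if $\eta\ge0$ and $\|\Delta W_k\|_*\le s_k\eta/L$ for all $k$.

Let $\Delta f$ be the change in $f$ when $w$ moves to $w+\Delta w$. The first of the original assumptions is a condition on this move:

**Assumption 1 (Orthogonality).** We have $\langle f-y,\ \Delta f-\nabla_wf\,\Delta w\rangle=0$. Equivalently, by the chain rule,
$$\langle f-y,\Delta f\rangle=\sum_{k=1}^L\operatorname{tr}(\Delta W_k^\top\nabla_k).$$

The architecture enters the two theorems only through the next lemma.

**Lemma 2 (Majorisation).** Under Prescription 1, $\mathcal L(w)\le2$. Moreover, every admissible pair that satisfies Assumption 1 obeys
$$\mathcal L(w+\Delta w)\le M(\eta,\Delta w):=\mathcal L(w)+\sum_{k=1}^L\operatorname{tr}(\Delta W_k^\top\nabla_k)+\tfrac12(e^\eta-1)^2.$$

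The original majorisation (their Lemma 5) multiplies the $k$th trace by $s_k\eta/(L\|\Delta W_k\|_*)$. Under their prescription this factor equals one, so their majorisation is exactly $M$.

### 3.1 Deriving automatic gradient descent

**Definition 5 (AGD update).** The *gradient summary* and the *AGD update* are
$$G:=\frac1L\sum_{k=1}^Ls_k\|\nabla_k\|_F,\qquad \Delta W_k^\star:=-\frac{\eta_\star}L\,s_k\,\frac{\nabla_k}{\|\nabla_k\|_F},$$
with $\eta_\star$ as in Definition 4. A layer with zero gradient is left unchanged.

The pair $(\eta_\star,\Delta w^\star)$ is admissible because $\|\cdot\|_*\le\|\cdot\|_F$. Its traces sum to $-\eta_\star G$. Whatever the ranks of the gradients, we therefore have
$$M(\eta_\star,\Delta w^\star)=\mathcal L(w)+\varphi_G(\eta_\star).\tag{2}$$
The second of the original assumptions serves only to show that no other direction does better.

**Assumption 2 (Gradient conditioning).** Each $\nabla_k$ has stable rank $\|\nabla_k\|_F^2/\|\nabla_k\|_*^2=1$. Equivalently, it has exactly one non-zero singular value.

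**Theorem 1 (Automatic gradient descent).** Under Prescription 1 and Assumption 2, the pair $(\eta_\star,\Delta w^\star)$ minimises the majorisation $M$ of Lemma 2 over all admissible pairs. It satisfies $\eta_\star>0$ and $\|\Delta W_k^\star\|_*=s_k\eta_\star/L$ for all $k$.

The second sentence places the minimiser in the smaller set of updates allowed by the original prescription. So Theorem 1 contains Theorem 2 of Bernstein et al. (2023). Assumption 1 is what makes $M$ an upper bound, and plays no part in minimising it.

### 3.2 Convergence analysis

We state the last of the original assumptions in the form it takes under the original prescription:

**Assumption 3 (Deep Polyak-Łojasiewicz inequality).** For a fixed $\alpha>0$, every layer satisfies $s_k\|\nabla_k\|_F\ge\alpha\sqrt{2\mathcal L(w)}$.

Only its average over layers will be used, which gives $G^2\ge2\alpha^2\mathcal L(w)$.

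**Theorem 2 (Convergence to a global minimum).** Run AGD for $T$ steps from $w_1$, and let $G_t$ be the gradient summary at $w_t$. Suppose that, for each $t\le T$, Prescription 1 holds at $w_t$ and Assumption 1 holds for the step taken. Then
$$\mathcal L(w_{t+1})\le\mathcal L(w_t)-G_t^2/6\qquad\text{for all }t\le T.$$
If Assumption 3 also holds at $w_1,\dots,w_T$, then
$$\mathcal L(w_T)\le\frac6{\alpha^2T},\qquad\text{and}\qquad\mathcal L(w_{t+1})\le\Big(1-\frac{\alpha^2}3\Big)\mathcal L(w_t)\quad\text{for all }t\le T.$$

The bound $6/(\alpha^2T)$ is Theorem 3 of Bernstein et al. (2023), obtained here without Assumption 2.

### 3.3 Checking the constants

Lemmas 6 and 7 of the original paper assert that $\mathcal L\le1$ and $s_k\|\nabla_k\|_F\le\sqrt2$. The proof of the first drops the cross term in $\|f-y\|^2$, and the second depends on the first. Both can fail on a trajectory that meets every hypothesis:

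**Example 1 (A one-layer network).** Let $L=1$, $d_0=d_1=2$ and $0<\alpha\le1$. Take the two training points $x=y=\sqrt2\,(\sqrt{1-\alpha^2},\pm\alpha)$, and let $W_1=\operatorname{diag}(1,c)$ with $-1\le c<1$. Then
$$\mathcal L=\tfrac12\alpha^2(1-c)^2,\qquad\nabla_1=\operatorname{diag}\big(0,-\alpha^2(1-c)\big),\qquad G=\alpha^2(1-c)=\alpha\sqrt{2\mathcal L}.$$
The scalings hold with equality, and Assumptions 2 and 3 can be read off. Assumption 1 holds because the model is linear. AGD replaces $c$ by $c+\eta_\star$. Since $0<\eta_\star<e^{\eta_\star}-1<G\le1-c$, the iterates stay in this family.

At $\alpha=1$ and $c=-1$, the example has $\mathcal L=\|\nabla_1\|_F=2$, contradicting both lemmas. With the objective bound corrected to $2$, the original decrease of $G^2/11$ per step yields $11/(\alpha^2T)$. Theorem 2 shows that the stated constant $6$ is nevertheless valid.

The example also satisfies $\mathcal L(w_{t+1})\ge(1-\alpha^2)^2\mathcal L(w_t)$. Hence the relative decrease of order $\alpha^2$ in Theorem 2 is optimal up to a constant factor.

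The original Lemma 8, which states that $\min_{t\le T}G_t^2\le11/T$, relies on the same faulty bound. Theorem 2 gives $12/T$ at once, and a few more lines recover the full claim:

**Proposition 1 (Convergence to a critical point).** In the setting of Theorem 2, without Assumption 3, we have $\min_{t\le T}G_t^2\le10/T$.

## 4 Discussion

The optimality and convergence of AGD rest on two facts about the network: its output has norm at most $1$, and an admissible update moves that output by at most $e^\eta-1$. The formula for the learning rate is used once, to verify that it is a minimiser. Neither theorem needs an explicit expression for the gradient.

Like the original results, ours concern full-batch training and are conditional. The weight scaling and Assumption 1 are hypotheses on the trajectory, and AGD does not enforce them.

**Directions for future work.**

- *Weight drift.* Geometric convergence makes the learning rates summable. This may allow the weight scaling to be assumed only at initialisation when the initial loss is small.
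- *Other losses.* The trial-step argument uses only a scalar majorisation and a bounded, non-negative objective. It would be natural to try it on cross-entropy.

## A Proofs

**Proof of Lemma 1 (Minimum of the scalar model).**

(a) Put $u:=e^\eta-1$ and $v:=e^{\eta_\star}-1\ge0$. The definition of $\eta_\star$ gives $G=ve^{\eta_\star}$. The exponential lies above its tangent at $\eta_\star$, so $e^{\eta_\star}(\eta-\eta_\star)\le u-v$. Hence
$$\varphi_G(\eta)-\varphi_G(\eta_\star)\ge\tfrac12(u^2-v^2)-v(u-v)=\tfrac12(u-v)^2\ge0.$$

(b) Since $e^{7/8}=2.398\ldots<12/5$, convexity gives $e^\eta-1\le8\eta/5$ on $[0,7/8]$. Let $m:=\min(G,7/2)$ and try $\eta=m/4$:
$$-2\le\varphi_G(\eta_\star)\le\varphi_G(m/4)\le\frac{2m^2}{25}-\frac{m^2}4\le-\frac{m^2}6.$$
Thus $m^2\le12<(7/2)^2$. This forces $m=G$, and the display is then the claim. ∎

**Proof of Lemma 2 (Majorisation).** The relu is 1-Lipschitz and fixes zero, so (1) gives $\|h_k\|\le\|h_{k-1}\|\le\dots\le\|x\|\le1$. In particular $\|f-y\|\le2$, and so $\mathcal L(w)\le2$.

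Let $h_k'$ be the activations at $w+\Delta w$, and put $\delta_k:=\|h_k'-h_k\|$. Again by (1),
$$\delta_k\le\big\|(W_k+\Delta W_k)(h_{k-1}'-h_{k-1})+\Delta W_kh_{k-1}\big\|\le\Big(1+\frac\eta L\Big)\delta_{k-1}+\frac\eta L.$$
So $1+\delta_k$ starts at $1$ and grows by a factor of at most $1+\eta/L\le e^{\eta/L}$ per layer. It follows that $\|\Delta f\|=\delta_L\le e^\eta-1$. Insert this bound and Assumption 1 into the identity
$$\mathcal L(w+\Delta w)=\mathcal L(w)+\langle f-y,\Delta f\rangle+\tfrac12\|\Delta f\|^2\tag{3}$$
to obtain the majorisation. ∎

**Proof of Theorem 1 (Automatic gradient descent).** By Assumption 2, $\nabla_k=\|\nabla_k\|_F\,p_kq_k^\top$ for Euclidean unit vectors $p_k$ and $q_k$. Every admissible pair therefore has
$$\operatorname{tr}(\Delta W_k^\top\nabla_k)=\|\nabla_k\|_F\;p_k^\top\Delta W_kq_k\ge-\|\nabla_k\|_F\,s_k\eta/L.$$
Sum over $k$, then apply Lemma 1(a) and (2):
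$$M(\eta,\Delta w)\ge\mathcal L(w)+\varphi_G(\eta)\ge\mathcal L(w)+\varphi_G(\eta_\star)=M(\eta_\star,\Delta w^\star).$$
Finally, $\|\nabla_k\|_*=\|\nabla_k\|_F>0$ gives both $\eta_\star>0$ and $\|\Delta W_k^\star\|_*=s_k\eta_\star/L$. ∎

**Proof of Theorem 2 (Convergence to a global minimum).** Write $\mathcal L_t:=\mathcal L(w_t)$, and let $\eta_t$ be the value of $\eta_\star$ at step $t$. Since $\mathcal L_{t+1}\ge0$, Lemma 2 and (2) give
$$-2\le\mathcal L_{t+1}-\mathcal L_t\le\varphi_{G_t}(\eta_t).$$
So Lemma 1(b) applies, and $\mathcal L_{t+1}-\mathcal L_t\le-G_t^2/6$. Under Assumption 3 the right-hand side is at most $-\alpha^2\mathcal L_t/3$, which is the geometric rate. As $\mathcal L_t$ is non-increasing,
$$\frac{\alpha^2}3\,T\mathcal L_T\le\sum_{t=1}^T\frac{\alpha^2}3\,\mathcal L_t\le\mathcal L_1-\mathcal L_{T+1}\le2.$$
Rearranging gives $\mathcal L_T\le6/(\alpha^2T)$. ∎

**Proof of Proposition 1 (Convergence to a critical point).** Fix $w=w_t$. We first show that $G\le2$. For each training example, replace every relu by multiplication by its slope at $w$. The resulting objective $\widetilde{\mathcal L}$ is a polynomial in the weights, and its gradients at $w$ are the $\nabla_k$.

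The bounds $\|f-y\|\le2$ and $\|\Delta f\|\le e^\eta-1$ hold for this modified network too, since its activation maps are 1-Lipschitz and fix zero. Neither bound used Assumption 1. Let $\Delta w$ be the AGD update with a small $\eta>0$ in place of $\eta_\star$. By (3) and the Cauchy-Schwarz inequality,
$$-\eta G+o(\eta)=\widetilde{\mathcal L}(w+\Delta w)-\widetilde{\mathcal L}(w)\ge-2(e^\eta-1).$$
Dividing by $\eta$ and letting $\eta\to0$ gives $G\le2$.

Now return to the original network. Since $e^{2/3}<2$, convexity gives $e^\eta-1\le3\eta/2$ on $[0,2/3]$. By Lemma 2, (2) and Lemma 1(a),
$$\mathcal L_{t+1}-\mathcal L_t\le\varphi_{G_t}(G_t/3)\le\frac{G_t^2}8-\frac{G_t^2}3\le-\frac{G_t^2}5.$$
Summing over $t\le T$ gives $\sum_tG_t^2\le5\mathcal L_1\le10$, and the claim follows. ∎
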